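# FedPath: Learning Geometric Bias from Model Updates at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

FedScar treats the gap between local and global sharpness-aware perturbations as a *geometric bias* to be learned from model updates. Its communication-efficient variant feeds the estimate back through personalized initializations. We ask how many rounds such learning takes when clients run a fixed number of ordinary gradient steps and the server only chooses where they start.

For strongly convex losses with Lipschitz derivatives of orders $2,\dots,s$, and condition number above $s$, the deterministic round complexity of accuracy $\varepsilon$ is $\widetilde\Theta(\varepsilon^{-1/s})$ in every dimension $d\ge2$. With Lipschitz Hessians it is $\widetilde\Theta(\varepsilon^{-1/2})$. The same rate governs estimating the first-order flatness discrepancy and finding the true global minimizer. Our method, FedPath, attains it with polynomial dependence on $d$, by integrating the loss along paths orthogonal to the part of the gradient it cannot observe. The matching lower bound covers all deterministic adaptive servers, and randomized servers also need polynomially many rounds.

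## 1. Introduction

In Federated Learning (FL), the server sees models and not gradients (McMahan et al., 2017). Each reply is the endpoint of several local steps, so it mixes the client's gradient with the client's curvature. Under heterogeneous data, the average reply has the wrong fixed point.

Lu et al. (2026) propose that the history of these replies can nevertheless reveal how local and global geometry differ. Their method, FedScar, estimates a geometric bias from the updates $\Delta w_i$. Their variant FedScarS sends each client a starting point shifted by this estimate. The justification is the approximation $\Delta w_i=-K\eta\nabla f_i+O(\eta^2)$, whose error does not vanish at a fixed learning rate. This suggests a question:

> If the server observes only model updates and controls only initializations, how many rounds does it need to learn the geometric bias to accuracy $\varepsilon$?

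The server must recover one gradient step from its $K$-th iterate. The classical approach linearizes the map at its fixed point, and it needs more derivatives than the condition number. We work in the complementary regime, which contains every sufficiently ill-conditioned class of finite smoothness.

Our main observation is that loss values are easier to learn than gradients. Following a trajectory reveals the slowly contracting components of a gradient and hides the rapidly contracting ones. Along a path orthogonal to the hidden components, they barely affect the change in the loss. Accurate loss values then determine them.

Our contributions are:

- We give FedPath, which recovers every client gradient in $\mathrm{poly}(d)\,\widetilde O(\varepsilon^{-1/s})$ rounds, for any condition number, any $K$, and any learning rate below $1/L$.
- We prove a matching $\Omega(\varepsilon^{-1/s})$ lower bound for deterministic servers and an $\Omega(\varepsilon^{-1/(s+1)})$ bound for randomized ones.
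- We transfer both bounds to geometric bias, flatness discrepancy and global minimization. This separates correction by initialization exponentially from correction by control variates.

## 2. Preliminaries and Motivation

### 2.1. Federated Optimization with Fixed Local Training

The objective is $f=\sum_{i=1}^Np_if_i$ on $\mathbb R^d$, with weights $p_i>0$ summing to one. Fix a learning rate $\eta$ and a number of local steps $K\ge2$, and put
$$G_i=\mathrm{id}-\eta\nabla f_i,\qquad \Phi_i=G_i^K .$$
In each round the server sends a point $x_i$ to each client $i$ and receives $\Phi_i(x_i)$ exactly. It may use the entire history and unlimited computation.

This model isolates the initialization mechanism of FedScarS. FedScar and FedScarS also alter the local objective, so our lower bounds do not apply to those complete algorithms.

### 2.2. Geometric Bias and Flatness Discrepancy

For a perturbation radius $\rho$, the geometric bias of Lu et al. (2026) and the first-order term of the flatness discrepancy of Lee & Yoon (2024) are
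$$\mathcal B_i^{geo}=\rho\left(\frac{\nabla f_i}{\|\nabla f_i\|}-\frac{\nabla f}{\|\nabla f\|}\right),\qquad \Delta^{(1)}_{\mathcal F}=\rho\Big(\sum_ip_i\|\nabla f_i\|-\|\nabla f\|\Big).$$
We study three tasks, where $\mu$ is the strong convexity constant.

- **(B)** Given $\|w\|\le1$ at which $\nabla f$ and all $\nabla f_i$ have norm at least $\mu/8$, output every $\mathcal B_i^{geo}(w)$ within $\rho\varepsilon$.
- **(F)** Given such a $w$, output $\Delta^{(1)}_{\mathcal F}(w)$ within $\rho\varepsilon$.
- **(M)** Output a point within $\varepsilon$ of $w^*=\arg\min f$.

### 2.3. From Model Updates to Iterative Roots

Let the client Hessians lie between $\mu I$ and $LI$, and set
$$a=1-\eta L,\qquad b=1-\eta\mu,\qquad \kappa_\eta=\frac{\log a}{\log b}\ \ge\ \frac L\mu .$$
Fix a client with minimizer $z$ and drop its index. Since $G$ commutes with $\Phi$, we have $Gw=\Phi^{-n}G\Phi^nw$. Near $z$ one may replace $G$ by its linearization, whose matrix is $D\Phi(z)^{1/K}$.

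This replacement costs $O(b^{2Kn})$, and $\Phi^{-n}$ can amplify the error by $a^{-Kn}$. The approach therefore works when $\kappa_\eta<2$. Even exact knowledge of the Taylor polynomial of degree $s-1$ only moves the threshold to $\kappa_\eta<s$.

*Table 1. Global minimization at a fixed learning rate with exact local gradients.*

| Method | Change to local training | Rounds to accuracy $\varepsilon$ |
|---|---|---|
| FedAvg | none | biased limit |
| Richardson–Romberg | second learning rate | smaller bias |
| Control variates | corrected gradients | $O(\log(1/\varepsilon))$ |
| **FedPath** | none | $\widetilde O(\varepsilon^{-1/s})$ |
| **Any deterministic server**, $\kappa_\eta>s$ | none | $\Omega(\varepsilon^{-1/s})$ |

## 3. Related Work

**Client Drift and Its Correction.** Charles & Konečný (2021) describe the surrogate objective that local steps optimize on quadratics. Wang (2026) finds the exact worst-case bias of shared spectral filters, and Mangold et al. (2025) cancel the leading bias using two learning rates. Control variates remove it at a linear rate by modifying the clients (Karimireddy et al., 2020; Mishchenko et al., 2022). Lower bounds for Local SGD, such as those of Patel et al. (2026), concern a prescribed server rule. Ours allow every rule.

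**Initialization and Flatness Consistency.** FedInit (Sun et al., 2023; Shen et al., 2026) reduces divergence through personalized starting points, and FedScarS uses them to transmit geometric information. These are the closest algorithms to our model. Their analyses do not give exact recovery with fixed local training. We know of no published round complexity for that problem when $\kappa_\eta>s$.

**Iterated Gradient Maps.** Charles & Rush (2021) show that an iterate of a gradient map need not be a gradient. Roots of contractions are classically obtained from normal forms (Sternberg, 1957). The sharpened existence and uniqueness theorem of Kvalheim & Revzen (2021) assumes nonresonance and that smoothness exceeds the spectral spread, which over our class means $\kappa_\eta<s$. We need neither assumption, because the unknown root has a symmetric Jacobian.

**Borrowed Tools.** Lemma 1 is a finite-horizon form of the discrete Levinson theorem (Benzaid & Lutz, 1987), and Lemma 3 is the Lyapunov–Perron method. The tracker uses Picard iteration with collocation. The paths are modeled on characteristics of a Hamilton–Jacobi equation. Hiding bumps between query points goes back to Bakhvalov (1959); here they must also be hidden along whole trajectories.

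## 4. Methodology

FedPath treats all clients in parallel, so we describe it for one. It uses a small radius $r$, independent of $\varepsilon$, and an integer $m$. Put
$$h=1/m,\qquad \tau=h^s,\qquad q=b^K,\qquad n=\lceil\log\tau/\log q\rceil,\qquad U=\Phi^n .$$

### 4.1. Triangular Coordinates

The server iterates $\Phi$ to find $\hat z$ with $\|\hat z-z\|\le rq^n$. It estimates $D\Phi(\hat z)$ within $rq^n$ by finite differences. Let $\Lambda$ be the Frobenius projection of this estimate onto the symmetric matrices with spectrum in $[a^K,q]$, and let $A=\Lambda^{1/K}$.

Translate $\hat z$ to the origin, divide lengths by $r$, and rotate so that
$$\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1\ge\dots\ge\lambda_d .$$
We keep the names $G,\Phi,U,z$ in these coordinates. The Jacobian of $G$ is still symmetric, so $G=\nabla\varphi$ for some $\varphi$. Let $P_j$ project onto the first $j$ coordinates, and let $Q_j=I-P_j$.

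Appendix B implements two primitives.

- $\hat Y(x)$ approximates, within $\tau$, the matrix $Y(x)$ in the factorization $DU(x)=X(x)\Lambda^nY(x)$. Here $X$ is unit lower triangular and $Y$ is upper triangular.
- $\mathrm{Solve}_j(\alpha,\beta)$ returns $x'$ with $Q_jx'=Q_j\alpha$ and $\|P_j(Ux'-\beta)\|\le\tau\lambda_d^n$.

### 4.2. Coarse Gradient Tracking

Write $\mathrm{up}(\cdot)$ for the upper triangular part of a matrix, including the diagonal. Given a guess $y$ of $Gx$, let $\Psi(x,y)$ be the symmetric solution $S$ of
$$\mathrm{up}\big(\hat Y(y)\,S\,\hat Y(x)^{-1}\big)=A. \tag{1}$$
This estimates $DG(x)$. To carry an estimate $\hat y$ of $Gx$ along a step $u$, start from $\pi_0=0$ and compute
$$\pi_{l+1}(t)=\int_0^t\mathcal I\big[\theta\mapsto\Psi(x+\theta u,\ \hat y+\pi_l(\theta))\,u\big](t')\,dt'. \tag{2}$$
Here $\mathcal I$ is Lagrange interpolation at $s-1$ fixed nodes of $[0,1]$. Set $\pi=\pi_{s-1}$ and use $\hat y+\pi(1)$ as the estimate at $x+u$.

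The tracker starts at the origin with $\hat y=0$. Its error is $O(h^{s-1})$, one order short of optimal.

### 4.3. Loss Values Along Adapted Paths

Given an anchor $\bar x$, a guess $\bar y$ of $G\bar x$, and a point $x$, we estimate $\varphi(x)-\varphi(\bar x)$. First run the tracker from the origin to $x$ in $m$ equal steps. Then continue it along legs $j=1,\dots,d$, which lead from $x$ to $\bar x$.

Leg $j$ begins at the current point $x^0$ and sets $t=\lambda_j^{-n}(Ux^0-U\bar x)_j$. Let $W(\cdot)$ denote the first $j$ rows of $\hat Y(\cdot)$. For $k=0,\dots,m-1$, with tracker estimate $\hat y^k$, compute
$$\begin{aligned}
v^k&=W(\hat y^k)^\top\big[W(x^k)W(\hat y^k)^\top\big]^{-1}\mathbf e_j,\\
x^{k+1}&=\mathrm{Solve}_j\big(x^k-thv^k,\ U\bar x+(1-(k+1)h)\,t\lambda_j^n\mathbf e_j\big),\\
y^k&=\mathrm{Solve}_j\big(\hat y^k,\ U\bar y+A(Ux^k-U\bar x)\big).
\end{aligned}\tag{3}$$
The third line refines the first $j$ components of the gradient estimate. The first line chooses a direction nearly orthogonal to the remaining error.

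With $u^k=x^{k+1}-x^k$ and the corresponding tracker polynomial $\pi^k$, output
$$V(\bar x,\bar y;x)=-\sum_{\text{legs}}\sum_k\Big\langle y^k+\int_0^1\pi^k,\ u^k\Big\rangle. \tag{4}$$

### 4.4. Gradient Recovery and Closure

At the origin, the guess $\bar y=0$ is nearly exact. Comparing loss differences computed from that anchor with those computed from a second anchor exposes the error in the second guess.

**Algorithm 1: FedPath for one client and a target $w$.**

1. Set up the coordinates of Section 4.1.
2. Take the least $n_0$ with $q^{n_0}(1+3L/\mu)\le r/2$. Let $x_\star$ be $\Phi^{n_0}w$ in the new coordinates.
3. For $k\le d$, compute $D_k=V(0,0;x_\star+\mathbf e_k)-V(0,0;x_\star)$.
4. Starting from $\bar y=0$, repeat $\lceil\log_2(1/\tau)\rceil$ times:
$$\bar y\leftarrow\bar y+\sum_{k=1}^d\big(D_k-V(x_\star,\bar y;x_\star+\mathbf e_k)\big)\mathbf e_k .$$
5. In the original coordinates, compute $y\approx\Phi^{-n_0}\bar y$ and return $(w-y)/\eta$.

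## 5. Theoretical Analysis

### 5.1. Convergence Analysis

**Assumption 5.1 (Curvature).** Each $f_i$ satisfies $\mu I\preceq\nabla^2f_i\preceq LI$ and has its minimizer in the unit ball. Also $0<\mu<L<1/\eta$.

**Assumption 5.2 (Smoothness of Order $s$).** For an integer $s\ge2$ and some $M>0$, the derivatives $\nabla^2f_i,\dots,\nabla^sf_i$ are $M$-Lipschitz in operator norm.

The server knows the *fixed parameters* $(s,\mu,L,M,\eta,K)$. Constants in the theorems depend only on them.

**Theorem 5.3 (Upper Bound).** *Let Assumptions 5.1 and 5.2 hold, with $\|w\|\le3L/\mu$ and $0<\varepsilon\le1/3$. For suitable $r$ and $m$, FedPath returns every $\nabla f_i(w)$ within $\varepsilon$ in at most*
$$C\,d^{\,C}\,\varepsilon^{-1/s}\log^3(1/\varepsilon)$$
*rounds. Tasks (B) and (F) obey the same bound. Task (M) obeys it with one more logarithmic factor.*

**Remark.** The exponent is that of one-dimensional quadrature for an integrand as smooth as $\nabla f_i$. Approximating $\Phi_i$ uniformly on a grid would take order $\varepsilon^{-d/s}$ queries. No similarity between clients and no gap between Hessian eigenvalues is required.

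### 5.2. Optimality of the Rate

**Theorem 5.4 (Lower Bound).** *Let $d\ge2$, $K\ge2$ and $\kappa_\eta>s$. Consider two equally weighted clients under Assumptions 5.1 and 5.2, and any one of the tasks (B), (F), (M). For all sufficiently small $\varepsilon$:*

1. *A deterministic server that solves every instance in $T$ rounds has $T\ge c\,\varepsilon^{-1/s}$.*
2. *A randomized server that solves every instance in $T$ rounds with probability at least $2/3$ has $T\ge c\,\varepsilon^{-1/(s+1)}$.*

*The initializations may lie anywhere in $\mathbb R^d$.*

**Remark.** Whenever $L/\mu>s$, all three tasks therefore have deterministic complexity $\widetilde\Theta(\varepsilon^{-1/s})$ in each fixed dimension $d\ge2$. Gradient structure is essential. For general vector fields of the same smoothness, no number of rounds suffices (Appendix C).

## 6. Conclusion

Geometric bias can be learned from model updates at a fixed learning rate. Once the condition number exceeds the smoothness, doing so through initialization takes $\widetilde\Theta(\varepsilon^{-1/s})$ deterministic rounds.

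These are complexity results for strongly convex losses and exact replies, and we report no experiments. The degree of the polynomial in $d$ depends on the fixed parameters, so we make no claim that FedPath is practical. The logarithmic factors remain open, as does the randomized exponent, which lies between $1/(s+1)$ and $1/s$.

## A. Notation Table

| Symbol | Description |
|---|---|
| $G=\nabla\varphi,\ \Phi,\ U$ | One local step, one round, $n$ rounds |
| $\Lambda,\ A$ | Diagonal estimates of $D\Phi(z)$ and $DG(z)$ |
| $r,\ h,\ \tau$ | Length scale, mesh size, tolerance $h^s$ |
| $P_j,\ Q_j,\ \mathbf e_j$ | Coordinate projections and basis vector |
| $B,\ B_k$ | Balls about the origin of radii $50$ and $52q^k$ |

## B. Proof of Theorem 5.3

### B.1. Preliminaries

In this appendix, $C$ and the constants in $O(\cdot)$ are bounded by polynomials in $d$ that depend only on the fixed parameters. They never depend on $r$ or $h$. We require $r,h\le1/C$ for finitely many such constants, so $1/r$ can be taken polynomial in $d$.

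The map $\Phi$ is a $q$-Lipschitz bijection whose inverse is $a^{-K}$-Lipschitz. Its Jacobian is $K\eta M$-Lipschitz in the original coordinates. Thus $d+1$ queries estimate $D\Phi$ at a point to any accuracy.

In the coordinates of Section 4.1, $\|z\|\le q^n\le\tau$, and both $DG$ and $D\Phi$ are $Cr$-Lipschitz. Also $D\Phi(z)=DG(z)^K$, and the $K$-th root is Lipschitz on symmetric matrices with spectrum in $[a^K,1]$. Hence, for $k\le n$,
$$\Phi^k(B)\subset B_k,\qquad\|D\Phi-\Lambda\|+\|DG-A\|\le Crq^k\ \text{ on }B_k. \tag{5}$$

### B.2. Auxiliary Lemmas

**Lemma 1 (Secant Factorization).** For $x,x'\in B$,
$$Ux'-Ux=X(x,x')\,\Lambda^n\,Y(x,x')\,(x'-x),$$
with $X$ unit lower triangular and $Y$ upper triangular. Both factors are within $Cr$ of $I$ and are $Cr$-Lipschitz in $(x,x')$. At $x'=x$ they are the factors of $DU(x)$, and $\hat Y(x)$ costs $O(n)$ queries.

*Proof.* Consider matrices $E_0,\dots,E_{n-1}$ with $|E|:=\sum_k\|E_k\|$ small. We seek $Z_0,\dots,Z_n$ such that
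$$Z_{k+1}\Lambda=(\Lambda+E_k)Z_k .$$
Put $F_k=E_kZ_k\Lambda^{-1}$ and $\theta=\lambda_i/\lambda_j$. It suffices to solve
$$Z_k^{ij}=\sum_{l<k}\theta^{k-1-l}F_l^{ij}\quad(i>j),\qquad Z_k^{ij}=I^{ij}-\sum_{k\le l<n}\theta^{k-1-l}F_l^{ij}\quad(i\le j).$$
Every power of $\theta$ that appears is at most one. The system thus reads $Z=I+\mathcal L_EZ$, where $\mathcal L_E$ is linear in $E$ and has norm at most $|E|/\lambda_d$ for $\max_k\|Z_k\|_F$.

For $|E|\le1/C$, the Neumann series gives a solution that equals $I$ at $E=0$ and is $C$-Lipschitz in $E$. By construction, $Z_n$ is unit lower triangular and $Z_0$ is upper triangular. Moreover,
$$(\Lambda+E_{n-1})\cdots(\Lambda+E_0)=Z_n\Lambda^nZ_0^{-1}.$$

Now let $\Lambda+E_k$ be the average of $D\Phi$ over the segment $[\Phi^kx,\Phi^kx']$. Each $E_k$ has norm and Lipschitz constant at most $Crq^k$. Take $X=Z_n$ and $Y=Z_0^{-1}$.

To obtain $\hat Y(x)$, estimate each $D\Phi(\Phi^kx)$ within $\tau/(Cn)$ and apply the same construction. $\square$

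Define $\xi(x,x')=Y(x,x')(x'-x)$. By Lemma 1,
$$(x,x')\mapsto\xi(x,x')-(x'-x)\ \text{ is }Cr\text{-Lipschitz on }B\times B. \tag{6}$$

**Lemma 2 (Observable Components).** Let $x,x'\in B$ satisfy $P_j(Ux'-Ux)=\lambda_j^n(t\mathbf e_j+O(\tau))$. Then
$$P_j\xi(x,x')=t\mathbf e_j+O(\tau),\qquad\|Ux'-Ux\|=O(\lambda_j^n).$$

*Proof.* Since $X^{-1}$ is unit lower triangular, $P_jX^{-1}=P_jX^{-1}P_j$ and $P_jX^{-1}\mathbf e_j=\mathbf e_j$. Therefore
$$\Lambda^nP_j\xi=\lambda_j^n(t\mathbf e_j+O(\tau)).$$
The first claim follows because $\lambda_i\ge\lambda_j$ for $i\le j$. It implies $t=O(1)$. Together with $\|\Lambda^nQ_j\xi\|\le\lambda_j^n\|\xi\|$, this gives the second claim. $\square$

**Lemma 3 (Boundary Solver).** Suppose some *witness* $x$, with $\|x\|\le5$, has mismatch
$$\nu:=\|Q_j(\alpha-x)\|+\lambda_j^{-n}\|P_j(\beta-Ux)\|\le20 .$$
Then $\mathrm{Solve}_j(\alpha,\beta)$ can be implemented with $O(n^2)$ queries, without knowing $x$. Its output lies within $2\nu+\tau$ of $x$, and hence in $B$.

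*Proof.* Let $N_k=(\Phi-\Lambda)\circ\mathrm{proj}_{B_k}$. By (5), $N_k$ is globally $Crq^k$-Lipschitz. On sequences $(x_0,\dots,x_n)$, consider the simultaneous update
$$\begin{aligned}
P_jx_k&\leftarrow\Lambda^{k-n}P_j\beta-\sum_{k\le l<n}\Lambda^{k-1-l}P_jN_l(x_l),\\
Q_jx_k&\leftarrow\Lambda^kQ_j\alpha+\sum_{l<k}\Lambda^{k-1-l}Q_jN_l(x_l).
\end{aligned}$$
Its fixed points are exactly the solutions of $x_{k+1}=\Lambda x_k+N_k(x_k)$ with $Q_jx_0=Q_j\alpha$ and $P_jx_n=P_j\beta$.

Each projected power $\Lambda^e$ above has norm at most $\lambda_j^e$. In the norm $\max_k\lambda_j^{-k}\|x_k\|$, the update therefore has Lipschitz constant at most $\lambda_j^{-1}\sum_kCrq^k\le1/2$.

The orbit of the witness is the fixed point for the data $(x,Ux)$. Changing the data to $(\alpha,\beta)$ moves the update by at most $\nu$, and the fixed point by at most $2\nu$. The new fixed point thus starts in $B$. By (5), it is a true orbit of $\Phi$, with norm at most $52\lambda_d^{-n}$.

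Starting from the zero sequence, $O(n)$ updates locate its initial point within $\tau\lambda_d^n$. Each update uses $n$ queries and enforces $Q_jx_0=Q_j\alpha$. Since $U$ is 1-Lipschitz, the output meets the specification. $\square$

**Lemma 4 (Coarse Tracking).** Run the tracker from the origin along at most $(d+1)m$ steps of length at most $5h$, inside the ball of radius $4$. At each node $x$, with next step $u$,
$$\|\hat y-Gx\|=O(h^{s-1}),\qquad\max_{t\in[0,1]}\|\pi(t)-(G(x+tu)-Gx)\|=O(h^s).$$

*Proof.* Differentiate $UG=GU$ and insert Lemma 1:
$$Y(Gx)\,DG(x)\,Y(x)^{-1}=\Lambda^{-n}\big[X(Gx)^{-1}DG(Ux)X(x)\big]\Lambda^n .$$
By (5), the bracket is within $O(\tau)$ of a lower triangular matrix with diagonal $A$. The conjugation multiplies an entry $(i,j)$ with $i\le j$ by $(\lambda_j/\lambda_i)^n\le1$. So the upper triangular part of the left side is $A+O(\tau)$.

The map $S\mapsto\mathrm{up}(S)$ is a bijection from symmetric to upper triangular matrices, with $\|S\|_F\le\sqrt2\|\mathrm{up}(S)\|_F$. The operator in (1) differs from it by $O(r+\tau)$. Hence (1) has a unique solution, and for $y\in B$,
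$$\|\Psi(x,y)-DG(x)\|\le Cr\|y-Gx\|+C\tau. \tag{7}$$

Suppose $\varrho=\|\hat y-Gx\|\le1$, and let $\varrho_l$ be the uniform error of $\pi_l$. The $(s-2)$-th derivative of $t\mapsto DG(x+tu)u$ is $O(h^s)$-Lipschitz, so interpolating this function costs $O(h^s)$. By (2) and (7),
$$\varrho_0\le5h,\qquad\varrho_{l+1}\le Crh(\varrho+\varrho_l)+Ch^s .$$
Thus $\varrho_{s-1}\le Crh\varrho+Ch^s$, and the error at the next node is at most $(1+Crh)\varrho+Ch^s$.

The initial error is $\|G0\|\le2\tau$. For small $r$ we have $(1+Crh)^{(d+1)m}\le2$. Induction along the path gives both claims. $\square$

**Lemma 5 (Adapted Paths).** Let $\|\bar x\|\le1$ and $\|x-\bar x\|\le2$. The path (3) is well defined, stays within distance $3$ of $\bar x$, and ends within $O(\tau)$ of $\bar x$. On leg $j$ we have $|t|\le4$, $\|u^k\|\le5h$, and
$$\big\|P_j(Ux^k-U\bar x)-(1-kh)t\lambda_j^n\mathbf e_j\big\|\le\tau\lambda_d^n, \tag{8}$$
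$$u^k=-th\,\mathbf e_j+O(h(r+h)), \tag{9}$$
$$u^k=Y(Gx^k)^\top P_j\omega+O(h^2)\quad\text{for some }\omega=O(h). \tag{10}$$

*Proof.* We use induction along the path. For $k=0$, (8) follows from the definition of $t$ and the end of the preceding leg, if there is one. For $k>0$ it is the specification of Solve.

Lemma 2 gives $t=(x^0-\bar x)_j+O(r+h)$, so $|t|\le4$. Lemma 1 gives $v^k=\mathbf e_j+O(r+h)$. The point $x^k$ is therefore a witness for $x^{k+1}$ with mismatch $O(h)$, and $u^k=O(h)$.

Subtract two consecutive instances of (8) and apply Lemma 2:
$$P_jY(x^k,x^{k+1})u^k=-th\,\mathbf e_j+O(\tau).$$
By construction, $P_jY(x^k)v^k=\mathbf e_j+O(\tau)$. Hence
$$P_jY(x^k)(u^k+thv^k)=O(h^2),\qquad Q_j(u^k+thv^k)=0 .$$
The matrix $P_jY(x^k)+Q_j$ is close to $I$, so $u^k=-thv^k+O(h^2)$. This proves (9) and $\|u^k\|\le5h$.

The vector $v^k$ is a bounded combination of the first $j$ rows of $\hat Y(\hat y^k)$. By Lemma 4, $\hat Y(\hat y^k)=Y(Gx^k)+O(h)$. This proves (10).

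Summing (9) gives
$$x^k-\bar x=(x^0-\bar x)-kh\,(x^0-\bar x)_j\,\mathbf e_j+O(r+h).$$
Each leg thus increases the distance from $\bar x$ by at most $O(r+h)$, and the distance stays below $3$ over all $d$ legs. At the last node, (8) and Lemma 2 give $\xi(\bar x,x^m)=O(\tau)$, so $x^m-\bar x=O(\tau)$. $\square$

**Lemma 6 (Loss Values Gain One Order).** In the setting of Lemma 5, let $e=\bar y-G\bar x$ satisfy $\|e\|\le2$. Then
$$V(\bar x,\bar y;x)=\varphi(x)-\varphi(\bar x)+\langle e,x-\bar x\rangle+O\big((r+h)\|e\|+h^s\big).$$

*Proof.* Fix step $k$ of leg $j$. For the analysis, define $y^*$ as $y^k$ is defined in (3), but with $G\bar x$ in place of $\bar y$. Lemma 3 applies to $y^k$ and $y^*$, with witnesses $\bar y$ and $G\bar x$. Both witnesses have norm at most $4$ and mismatch at most $11$.

**Step 1: The hidden error is nearly orthogonal to the path.** By (8) and Lemma 2, $\|Ux^k-U\bar x\|=O(\lambda_j^n)$. Commutation and (5) give
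$$UGx^k-UG\bar x=GUx^k-GU\bar x=A(Ux^k-U\bar x)+O(\tau\lambda_j^n).$$
Thus $P_j(Uy^*-UGx^k)=O(\tau\lambda_j^n)$, and Lemma 2 yields
$$P_jY(Gx^k,y^*)(y^*-Gx^k)=O(\tau).$$
Also $Q_j(y^*-Gx^k)=Q_j(\hat y^k-Gx^k)=O(h^{s-1})$. Since $P_jY+Q_j$ is close to $I$, it follows that $y^*-Gx^k=O(h^{s-1})$. Because $Y$ is Lipschitz and $s\ge2$,
$$P_jY(Gx^k)(y^*-Gx^k)=O(\tau+h^{2s-2})=O(h^s).$$
Pairing with (10) gives
$$\langle y^*-Gx^k,u^k\rangle=O(h^s\cdot h)+O(h^{s-1}\cdot h^2)=O(h^{s+1}). \tag{11}$$

**Step 2: The effect of a wrong guess.** By (8), both $P_j(Uy^k-U\bar y)$ and $P_j(Uy^*-UG\bar x)$ equal
$$\lambda_j^n\big((1-kh)tA_{jj}\mathbf e_j+O(\tau)\big).$$
Lemma 2 therefore gives $P_j\xi(\bar y,y^k)-P_j\xi(G\bar x,y^*)=O(\tau)$. Using (6) and $Q_jy^k=Q_jy^*$,
$$y^k-y^*=P_je+O\big(r\|e\|+r\|y^k-y^*\|+\tau\big).$$
For small $r$ this becomes $y^k-y^*=P_je+O(r\|e\|+\tau)$. By (9), $Q_ju^k=O(h(r+h))$, so
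$$\langle y^k-y^*,u^k\rangle=\langle e,u^k\rangle+O\big(h(r+h)\|e\|+h^{s+1}\big). \tag{12}$$

**Step 3: Summation.** By Lemma 4,
$$\varphi(x^{k+1})-\varphi(x^k)=\Big\langle Gx^k+\int_0^1\pi^k,\ u^k\Big\rangle+O(h^{s+1}).$$
Combine this with (11) and (12), and sum over the $dm$ steps. The sums telescope from $x$ to a point within $O(\tau)$ of $\bar x$. The sign in (4) gives the claim. $\square$

### B.3. Main Convergence Theorem

**Step 1: Contraction of the guess.** The choice of $n_0$ ensures $\|x_\star\|\le1$. At the origin the guess $0$ has error at most $2\tau$, so Lemma 6 gives
$$D_k=\varphi(x_\star+\mathbf e_k)-\varphi(x_\star)+O(h^s).$$
Let $e=\bar y-Gx_\star$, which initially has norm at most $2$. By Lemma 6 again,
$$D_k-V(x_\star,\bar y;x_\star+\mathbf e_k)=-\langle e,\mathbf e_k\rangle+O\big((r+h)\|e\|+h^s\big).$$
One pass of line 4 thus leaves an error of at most $\|e\|/2+Ch^s\le2$. The final error is $O(h^s)$.

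**Step 2: Returning to $w$.** In the original coordinates, we now know $G\Phi^{n_0}w=\Phi^{n_0}Gw$ within $O(h^s)$.

To invert $\Phi$ at a bounded target $y$, start at $x=y$ and use damped Newton steps
$$x\leftarrow x-\theta J^{-1}(\Phi x-y),\qquad\|J-D\Phi(x)\|\le a^K/5 .$$
Then $\|D\Phi(x)J^{-1}-I\|\le1/4$. A residual of norm $\varrho$ becomes at most $(1-3\theta/4)\varrho+C\theta^2\varrho^2$. For small $\theta$ this is at most $(1-\theta/2)\varrho$, so $O(n)$ queries reach accuracy $\tau$.

After $n_0$ inversions, $Gw$ is known within $Cn_0a^{-Kn_0}h^s$. Since $n_0$ is logarithmic in $1/r$, the prefactor is polynomial in $d$. Choosing $m=\lceil\mathrm{poly}(d)\,\varepsilon^{-1/s}\rceil$ gives gradient error at most $\varepsilon$. It also keeps every inversion target within distance one of the orbit of $Gw$.

**Step 3: Counting rounds.** One evaluation of $V$ uses $O(mn^2)$ queries, and there are $O(n)$ evaluations. Since $n=O(\log m)$, the gradient bound follows.

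**Step 4: The three tasks.** The quantities in (B) and (F), divided by $\rho$, are Lipschitz functions of the client gradients under the stated lower bound on their norms.

For (M), note that $\|w^*\|\le\|\nabla f(0)\|/\mu\le L/\mu$. Run gradient descent from $0$ with step $1/L$ and gradient error at most $\mu\varepsilon/2$. Then
$$\|w^t-w^*\|\le(1-\mu/L)^tL/\mu+\varepsilon/2 .$$
All iterates have norm at most $3L/\mu$, and $O(\log(1/\varepsilon))$ steps suffice. $\square$

## C. Proof of Theorem 5.4

Notation in this appendix is local, and constants depend only on the fixed parameters. We work in the plane with coordinates $(x,y)$. For $d>2$, add $\frac\mu2\|\cdot\|^2$ in the other coordinates to every loss. We may assume $T\ge1$.

### C.1. Step 1: The Reference Loss

Since $a<b^s$, we can choose $\mu<\mu_1<L_1<L$ such that $a_1=1-\eta L_1$ and $b_1=1-\eta\mu_1$ satisfy $a_1<b_1^s$. Take a smooth $F:\mathbb R\to\mathbb R$ such that:

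- $F'(0)=0$ and $\mu_1\le F''\le L_1$;
- $F''=\mu_1$ on $(-\infty,1]$, and $F''=L_1$ for large $x$;
- $|F^{(j)}|\le M/2$ for $3\le j\le s+1$.

A sufficiently slow transition of $F''$ achieves this. The reference loss is $f_0(x,y)=F(x)+L_1y^2/2$. Its gradient step is $(x,y)\mapsto(g(x),a_1y)$, where $g=\mathrm{id}-\eta F'$.

The intervals $I_k=g^k((b_1/2,1/2])$, $k\in\mathbb Z$, partition $(0,\infty)$. The map $g$ is affine on all but finitely many of them. Their lengths therefore satisfy $r_k\asymp b_1^k$ for $k\ge0$ and $r_k\asymp a_1^k$ for $k\le0$. Consequently,
$$\sup_k a_1^kr_k^{1-j}<\infty\quad(2\le j\le s+1),\qquad\lim_{k\to+\infty}a_1^kr_k^{1-j}=0\quad(0\le j\le s+1). \tag{13}$$

Let $\vartheta_k:I_k\to(0,1]$ be $g^{-k}$ followed by the increasing affine bijection $I_0\to(0,1]$. Then $\vartheta_{k+1}\circ g=\vartheta_k$. Up to affine rescaling of their domains, only finitely many distinct maps $\vartheta_k$ occur. Hence $|\vartheta_k^{(j)}|\le Cr_k^{-j}$ for $1\le j\le s+1$.

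### C.2. Step 2: The Perturbation

Divide $(0,1]$ into $m$ equal half-open cells, with $m$ divisible by $3$. Declare $\ell\ge1$ cells in the first third and $\ell$ cells in the last third *active*.

Fix a smooth nonnegative bump supported in $[1/4,3/4]$, and rescale it to each active cell so that it has integral one. Let $\omega_1$ and $\omega_2$ be the averages of these bumps in the first and last thirds. Define
$$\psi'=\omega_1-\omega_2,\qquad\chi'=1-\omega_1,\qquad\psi(0)=\chi(0)=0 .$$
The function $\psi$ vanishes near $0$ and $1$ and equals one on the middle third. The function $\chi$ extends smoothly with period one. Both are bounded by one, and their derivatives of order $1\le j\le s+1$ are at most $Cm^j/\ell$.

Put $\sigma_k=\cos(2\pi k/K)$. Since $K\ge2$, any $K$ consecutive terms sum to zero. Let $\delta=c\,\ell/m^{s+1}$ for a small constant $c$, and define
$$\phi(x,y)=\delta\,\sigma_k\,a_1^kr_k\,\psi(\vartheta_k(x))\,\chi(y/r_k)\quad(x\in I_k),\qquad\phi=0\quad(x\le0).$$
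On the strip over $I_k$,
$$\|\nabla^j\phi\|\le C\delta\,(m^j/\ell)\,a_1^kr_k^{1-j}\qquad(1\le j\le s+1).$$

The pieces vanish near the strip boundaries. By (13), $\phi$ is $C^{s+1}$ across $x=0$, and its derivatives of orders $2,\dots,s+1$ are at most $Cc$. For small $c$, the loss $f_0+\phi$ satisfies Assumptions 5.1 and 5.2, with minimizer $0$.

Let $x^\circ\in(1/4,1/2)$ be the midpoint of $I_0$. Put $w^\circ=(x^\circ,0)$ and $\gamma=\mu_1x^\circ$. Then
$$\nabla f_0(w^\circ)=(\gamma,0),\qquad\nabla(f_0+\phi)(w^\circ)=(\gamma,\delta). \tag{14}$$

### C.3. Step 3: Exact Cancellation Within a Round

A query $(x,y)$ with $x\in I_k$ *marks* the cells containing $\vartheta_k(x)$ and the numbers $a_1^jy/r_{k+j}$ modulo one, for $0\le j<K$. Thus it marks at most $K+1$ cells. A query with $x\le0$ marks none.

**Claim.** If a query marks no active cell, then $f_0$ and $f_0+\phi$ give the same reply.

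This is immediate for $x\le0$. For $x\in I_k$, write $\bar\psi=\psi(\vartheta_k(x))$. We show by induction that the $j$-th iterate under $f_0+\phi$ is $(g^jx,y_j)$, where
$$y_j=a_1^jy-\eta\delta\,\bar\psi\,a_1^{k+j-1}\sum_{i=0}^{j-1}\sigma_{k+i}. \tag{15}$$

Suppose this holds for some $j<K$. The number $\vartheta_{k+j}(g^jx)=\vartheta_k(x)$ lies in an inactive cell, so $\partial_x\phi=0$ at the iterate. By (13) and (15),
$$|y_j-a_1^jy|/r_{k+j}\le C\delta<1/(4m).$$
Every point of an inactive cell is at distance at least $1/(4m)$ from the bumps, modulo one. Hence $\chi'(y_j/r_{k+j})=1$, and $\partial_y\phi=\delta\sigma_{k+j}a_1^{k+j}\bar\psi$ at the iterate. This gives (15) for $j+1$.

At $j=K$ the sum in (15) vanishes, which proves the claim.

### C.4. Step 4: Separation of the Correct Answers

Client 1 holds either $f_0$ or $f_0+\phi$. Client 2 holds $\frac{\mu_1}2\|w-z_2\|^2$ in both instances.

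For (M), take $z_2=2w^\circ$. The reference instance has minimizer $w^\circ$. By (14), the perturbed global gradient there has norm $\delta/2$. The two minimizers are therefore at least $\delta/(2L)$ apart.

For (B) and (F), take $w=w^\circ$ and $z_2=(x^\circ,-x^\circ)$, so that $\nabla f_2(w^\circ)=(0,\gamma)$. All relevant gradients have norm above $\mu/8$. In the perturbed instance,
$$\frac{\mathcal B_2^{geo}}\rho=(0,1)-\frac{(\gamma,\gamma+\delta)}{\|(\gamma,\gamma+\delta)\|},\qquad\frac{2\Delta_{\mathcal F}^{(1)}}\rho=\|(\gamma,\delta)\|+\gamma-\|(\gamma,\gamma+\delta)\| .$$
The reference values are obtained at $\delta=0$, where both expressions have nonzero derivative.

For each task there is thus a constant $c_1>0$ such that no output is correct for both instances when $\varepsilon<c_1\delta$.

### C.5. Step 5: Choosing the Active Cells

**Deterministic servers.** Take $m=6(K+1)T$ and run the server on the reference instance. Its queries to client 1 mark at most $m/6$ cells. We can therefore activate $\ell=m/6$ unmarked cells in each outer third.

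By Step 3 and induction over rounds, the transcript is unchanged on the perturbed instance. Correctness requires $\varepsilon\ge c_1\delta=\Omega(T^{-s})$.

**Randomized servers.** Take $m=30(K+1)T$ and $\ell=1$, and choose the active cells uniformly in their thirds. For each random seed of the server, its reference run marks an active cell with probability at most $(K+1)T/(m/3)=1/10$. Otherwise the two transcripts agree.

If $\varepsilon<c_1\delta$, the success probabilities on the reference instance and the random perturbed instance sum to at most $11/10<4/3$. Hence $\varepsilon\ge c_1\delta=\Omega(T^{-(s+1)})$. $\square$

**Remark (Why Gradients Matter).** Replace $\nabla\phi$ by the non-gradient field $(0,\ \delta\sigma_ka_1^k\psi(\vartheta_k(x)))$ on each strip, and by zero for $x\le0$. By (13), its derivatives of orders $1,\dots,s$ are small. Formula (15) now holds for every query with $x>0$. Two different vector fields then have identical $K$-step maps, so Theorem 5.3 cannot follow from a theory of general smooth contractions.
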